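# Completeness and Incompleteness of Variational Bounds on Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

From $N$ samples alone, a distribution-free lower bound on mutual information (MI) cannot exceed about $2\log N$ nats. Knowing one marginal or the joint density removes this ceiling, and the bounds used in these settings are variational or importance sampling bounds. We determine whether a different kind of bound could do better.

With one known marginal, variational bounds are complete. Given black-box access to *any* valid $N$-sample bound that certifies $\ell$ nats, we learn a Barber-Agakov bound of value at least $\ell$ from $O(N^2\log|\mathcal X|)$ samples. If the given bound is robust to a misspecified marginal, as the standard ones are, then $O(N^2\ell)$ labeled samples suffice on arbitrary spaces. In that case we obtain an energy-based bound using polynomially many calls to the given bound and to a sampler for the energy-based model. Both sample sizes are optimal up to constants, and without robustness $e^{\Omega(\ell)}$ samples can be necessary.

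With a known joint distribution, the answer reverses. We give models whose MI an equivariance test determines within two nats using $O(I(x;z))$ simulator calls, while importance sampling bounds making $K$ calls are limited to $2\log K+4$.

## 1 Introduction

Mutual information is a standard objective in representation learning and a standard measure of how much a generative model uses its latent variables. In both uses it is often large. McAllester & Stratos (2020) showed that large values cannot be certified from samples alone: a distribution-free, high-confidence lower bound from $N$ samples is at most $2\log N+5$ with high probability.

Brekelmans et al. (2022) therefore assume that one marginal or the joint density is known. They derive the Barber-Agakov (BA) bound (Barber & Agakov, 2003), contrastive bounds (Poole et al., 2019) and annealed importance sampling (AIS) bounds (Neal, 2001) from one extended state space construction. They also introduce MINE-AIS, which fits an energy-based posterior and evaluates it by annealing. Each of these bounds certifies that $x$ is informative about $z$ by approximately inferring $z$ from $x$.

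This leaves a basic question. *Is inference necessary for certifying information?* The theorem of McAllester and Stratos does not apply once a density is known, and the $\log K$ limits of Brekelmans et al. concern particular estimators. Neither rules out a method of another kind that succeeds where all variational bounds fail.

We answer the question in both settings. Sec. 2 turns an arbitrary bound into a critic function. Sec. 3 combines these critics into an energy-based posterior that loses none of the certified information, at an optimal cost of order $N^2$ samples per nat. Sec. 4 treats bounds that rely on the marginal being exactly correct. Sec. 5 shows that access to the joint distribution allows certification without inference.

| Given bound, certifying $\ell$ nats | Cost of matching it | Result |
|---|---|---|
| Known marginal, robust, $N$ samples | $\Theta(N^2\ell)$ labeled samples | Thms. 3.1, 3.3 |
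| Known marginal, any valid bound, $N$ samples | $\Theta(N^2\log\lvert\mathcal X\rvert)$ samples | Thms. 4.1, 3.3 |
| Known joint, $O(1)$ simulator calls | can be $e^{\Omega(\ell)}$ calls | Thm. 5.1 |

*Table 1: Worst-case cost of matching an arbitrary bound with a variational or importance sampling bound.*

### 1.1 Problem Setting

Let $P$ be a distribution on a product $\mathcal X\times\mathcal Z$ of standard Borel spaces, with marginals $P_x,P_z$ and mutual information $I(P)$. The known marginal of $z$ is denoted by $\mu$. For any joint distribution $Q$, define
$$D(Q)=D_{\rm KL}[Q\,\|\,Q_x\otimes\mu]=I(Q)+D_{\rm KL}[Q_z\|\mu].$$
A variational posterior $q(z|x)$ gives the bound
$$\mathrm{BA}_Q(q)=\mathbb E_Q\log\frac{q(z|x)}{\mu(z)}\le D(Q).$$
A bounded critic $T(x,z)$ defines the energy-based posterior $\pi_T(z|x)=\mu(z)e^{T(x,z)}/Z_T(x)$. The objective of MINE-AIS is the Implicit Barber-Agakov Lower bound
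$$\mathrm{IBAL}_Q(T)=\mathrm{BA}_Q(\pi_T)=\mathbb E_QT-\mathbb E_{Q_x}\log Z_T(x).$$

An *$N$-sample bound* $L$ is any randomized function of $N$ independent pairs $(x,z)$.

- $L$ is **valid** if $\Pr_{Q^N}[L\le I(Q)]\ge0.9$ for every $Q$ with $Q_z=\mu$.
- $L$ is **robust** if $\Pr_{Q^N}[L\le D(Q)]\ge0.9$ for every $Q$.
- $L$ **certifies $\ell$ nats on $P$** if $\Pr_{P^N}[L>\ell]\ge0.9$. We always take $\ell>0$.

Robust bounds are valid. By taking medians, $0.9$ can be replaced with any constant above $1/2$. We make no assumption on how $L$ works. It may train networks, run Markov chains or exploit prior knowledge of $P$. A *labeled* sample is a draw from $P$, and an *unlabeled* sample is a draw from $P_x$.

## 2 From Arbitrary Bounds to Critic Functions

### 2.1 Importance Weights Give Robust Bounds

We first record why the familiar bounds are robust.

**Proposition 2.1 (Normalized Weights).** *Let $W(x,z)\ge0$ be a randomized function with $\mathbb E_{z\sim\mu}W(x,z)\le1$ for every $x$. Then there is a variational posterior $q$ such that $\mathbb E_Q\log W\le\mathrm{BA}_Q(q)\le D(Q)$ for every $Q$.*

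*The hypothesis holds for the reverse annealing weight*
$$\log W=T(x,z)-\frac1M\sum_{m=1}^MT(x,z_m),\tag{1}$$
*where $z_M=z$ and $z_{m-1}$ is drawn from $z_m$ by any kernel that leaves $\pi_{(m-1)T/M}(\cdot|x)$ invariant.*

See App. A for the proof. The BA and generalized importance weighted (GIWAE) estimators also have this form. A lower confidence limit for the mean of $\log W$ is therefore a robust bound.

**Relationship with MINE-AIS.** Eq. (1) is the single-chain "approximate lower bound" of Brekelmans et al., who justify it under a condition on KL divergences that cannot be guaranteed in general. The condition is used to lower bound the IBAL, but none is needed to lower bound MI. The argument is that of the reverse AIS estimator of Burda et al. (2015).

### 2.2 Hybrid Critics

Fix $L$ and $\ell$. Write $y=(x,z)$, and let $\varphi(y_{1:N};\omega)$ indicate that $L$ exceeds $\ell$ on the batch $y_{1:N}$ with random seed $\omega$. We then say that the batch is *accepted*.

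Let $Q=\mathbb E_wQ_w$ be a model sampled by drawing a context $w$ and then $y\sim Q_w$. Draw the following independently:

- a positive batch $y_{1:N}\sim P^N$ and seeds $\omega_1,\dots,\omega_N$;
- for each position $i$, a context $w_i$ and $N$ conditionally independent negative samples $\tilde y_i^{(1)},\dots,\tilde y_i^{(N)}\sim Q_{w_i}$.

The *hybrid critic* scores a pair $y$ by placing it between positive and negative samples:
$$m_i(y)=1+\frac1N\sum_{k=1}^N\varphi\big(y_{1:i-1},\,y,\,\tilde y^{(k)}_{i+1:N};\,\omega_k\big),\qquad h(y)=\frac1N\sum_{i=1}^N\log m_i(y).\tag{2}$$
It takes values in $[0,\log2]$. Its *gain* is the contrastive term
$$g=\mathbb E_Ph-\mathbb E_w\log\mathbb E_{Q_w}e^h.$$

**Lemma 2.2 (Gain of a Hybrid Critic).** *Suppose that batches from $P$ are accepted with probability at least $0.9$, and batches from $Q$ with probability at most $0.4$. Then $\mathbb E\,e^{-g/16}\le e^{-1/(256N)}$.*

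See App. B for the proof. Each batch of $N$ labeled samples thus yields order $1/N$ nats. For a failure probability $\alpha\in(0,1)$, the number of rounds we use to collect $\Gamma$ nats is
$$R(\Gamma)=\big\lceil16N\big(\Gamma+16\log(2/\alpha)\big)\big\rceil.$$

**Relationship with Learning by Refutation.** Hybrid arguments come from cryptography (Yao, 1982). Vadhan (2017) and Kothari & Livni (2018) combine them with boosting to turn a test against random Boolean labels into a learner. The latter reduction uses order $N^3$ samples for an $N$-sample test. We follow the same plan. Taking logarithms in Eq. (2) makes the gains telescope across the batch, which gives the quadratic dependence on $N$.

## 3 Energy-Based Bounds Are Complete

### 3.1 Annealed Training of the Critic

Lemma 2.2 stops applying when $L$ accepts samples from the current model, and this can happen while the model is still a poor fit to $P$. However, robustness then tells us that the model has $D(Q)>\ell$. We show that in this case it can safely be moved back toward $\mu$ along the geometric annealing path.

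Let $R=R(\ell)$, and let $\mathcal B$ be the grid in $[0,1]$ with spacing $1/(10NR)$. Start from $G_0=0$ and $\beta_0=1$, and repeat for $t=1,\dots,R$:

1. **Temper.** Draw $\lceil50\log(44NR^2/\alpha)\rceil$ unlabeled batches of size $N$. For each $\beta\in\mathcal B$, complete them with $z\sim\pi_{\beta G_{t-1}}(\cdot|x)$, and let $\hat a(\beta)$ be the fraction accepted. Let $\beta_t$ be the largest grid point $\beta\le\beta_{t-1}$ with $\hat a(\beta)\le0.3$, or zero if there is none.
2. **Update.** Form a hybrid critic $h_t$ from fresh samples. The contexts are unlabeled samples $x$, and the negative samples are pairs $(x,z)$ with $z\sim\pi_{\beta_tG_{t-1}}(\cdot|x)$. Set $G_t=G_{t-1}+h_t$.

The output is the critic $T=\beta_RG_R$.

**Theorem 3.1 (Completeness of the IBAL).** *Let $L$ be a robust $N$-sample bound. For every $P$ on which $L$ certifies $\ell$ nats, with probability at least $1-\alpha$,*
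$$\mathrm{IBAL}_P(T)\ge\ell.$$
*The procedure uses $NR=O(N^2(\ell+\log(2/\alpha)))$ labeled samples and $O(NR\log(NR/\alpha))$ unlabeled samples. It makes $\mathrm{poly}(R)$ calls to $L$ and to a sampler for the distributions $\pi_{\beta G_t}(\cdot|x)$. Evaluating $T$ takes $RN^2$ calls to $L$.*

See App. C for the proof. There is no loss in the value $\ell$, and no dependence on the spaces or on the true MI. The same sampler also suffices for evaluation.

**Corollary 3.2 (Evaluation by Reverse Annealing).** *If $\mathrm{IBAL}_P(T)\ge\ell$ for this critic, then Eq. (1) with $M=\lceil R/\varepsilon\rceil$ perfect transitions satisfies $\mathbb E_P\log W\ge\ell-\varepsilon$. Averaging over $O(R^2/\varepsilon^2)$ fresh samples gives a robust bound that certifies $\ell-2\varepsilon$ nats.*

See App. A for the proof. The MINE-AIS scheme, with the training rule above and exact sampling, therefore simulates every robust bound with polynomial overhead. A proof that no procedure can learn a good critic for a family of models becomes a limitation on all robust estimators for that family.

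**Relationship with Cross-Entropy.** If $x$ is constant and $\mu$ is uniform on a finite set, then $D(Q)=\log|\mathcal Z|-H(Q)$. In this case Thm. 3.1 says that every distribution-free upper confidence bound on entropy is matched by the cross-entropy of a learned model.

### 3.2 Optimality of the Sample Size

Let $S_1,\dots,S_J$ be symmetric $d\times d$ matrices over $\mathbb F_2$. Draw $z\in\mathbb F_2^{2d}$, $j\in[J]$ and $a\in\mathbb F_2^d$ independently and uniformly, and set
$$x=\big(j,\;z+(a,S_ja)\big).$$
Both marginals are uniform, and $I(P)=d\log2$.

**Theorem 3.3 (Order $N^2$ Samples per Nat Are Necessary).**

*(a) For $0<\varepsilon<1/4$, there is a robust bound with $N=O(\sqrt J/\varepsilon^3)$ that, on every model above, always outputs*
$$\ell_\varepsilon=\big((1-2\varepsilon)d-2\big)\log2-\log(1/\varepsilon).$$

*(b) If the $S_j$ are independent and uniform, every $q$ trained on $n$ labeled samples and any number of unlabeled samples satisfies*
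$$\mathbb E\max\{\mathrm{BA}_P(q),0\}\le(n/J+2)\log2.$$

See App. D for the proof. With $\varepsilon=1/8$ and $d>20$, the bound certifies $\ell=\frac d2\log2$ nats. Matching it with probability $1/2$ requires $n\ge J(d/4-2)=\Omega(N^2\ell)$. By Prop. 2.1, the same limit applies to contrastive and annealed bounds built from a learned critic.

**Relationship with Testing and Estimation.** Estimating an optimal loss can be easier than attaining it (Jiao et al., 2017; Kong & Valiant, 2018). Quadratic relations between testing and estimation are known for specific nonparametric classes (Gerber & Polyanskiy, 2024) and for orthosymmetric convex Gaussian sequence models (Jia & Polyanskiy, 2025). Those results compare minimax rates over a class. Thm. 3.1 instead converts a given estimator and matches its value on each distribution. Our example uses the symplectic structure behind constant-copy testing of stabilizer states (Gross et al., 2021).

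## 4 Barber-Agakov Is Complete for All Valid Bounds

### 4.1 Training with an Exact Marginal

The models used in Sec. 3 need not have marginal $\mu$, so a bound that is only valid may behave arbitrarily on them. We replace tempering with a projection. Let $\mathcal X$ and $\mathcal Z$ be finite, let $\nu$ be a reference distribution on $\mathcal X$, and assume that $\mu$ and $\nu$ have full support. Define
$$\mathcal K=\{Q:\;Q_z=\mu,\ I(Q)\le\ell\},\qquad Q_1=\nu\otimes\mu.$$
In round $t$, form a hybrid critic $h_t$ with negative samples from $Q_t$ and no context, and set
$$Q_{t+1}=\arg\min_{Q\in\mathcal K}D_{\rm KL}\Big[Q\,\Big\|\,\frac{Q_te^{h_t}}{\mathbb E_{Q_t}e^{h_t}}\Big].\tag{3}$$

**Theorem 4.1 (Completeness of the BA Bound).** *Let $L$ be any valid $N$-sample bound, and suppose that it certifies $\ell$ nats on a distribution $P$ with $P_z=\mu$. Let $\Gamma\ge\ell+D_{\rm KL}[P_x\|\nu]$, and run $R=R(\Gamma)$ rounds, using $NR$ samples.*

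*(a) An explicit mixture $\bar q$ of the posteriors $Q_t(z|x)$ satisfies $\mathrm{BA}_P(\bar q)\ge\ell$ with probability at least $1-\alpha$.*

*(b) If $\nu$ is uniform and $\Gamma=\ell+\log|\mathcal X|$, the procedure also gives an affine function $T^\dagger$ of $\sum_th_t$ such that*
$$\mathbb E_{P'}T^\dagger\le\mathrm{BA}_{P'}(\bar q)\le I(P')\quad\text{for every }P'\text{ with }P'_z=\mu,$$
*and $\mathbb E_PT^\dagger\ge\ell$ with probability at least $1-\alpha$.*

See App. E for the proof. Validity forces $\ell<\log|\mathcal X|$, so $O(N^2\log|\mathcal X|)$ samples always suffice for constant $\alpha$. Thm. 3.3 with $J\le2^d$ shows that this is optimal. If both marginals are known, taking $\nu=P_x$ gives $O(N^2\ell)$.

Part (b) has no partition function to estimate. Whatever a polynomial-size valid bound certifies is also certified by the plain average of one polynomial-size critic. We do not claim that the projection in Eq. (3) is efficient.

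**Relationship with Pseudoentropy.** Separating a distribution from a convex set of high-entropy distributions goes back to Barak et al. (2003), and multiplicative updates with KL projections are used by Vadhan & Zheng (2013). Vadhan & Zheng (2012) and Hu & Vadhan (2025) characterize conditional pseudoentropy through logarithmic loss, using predictors of size polynomial in $|\mathcal Z|$. For large MI that size is exponential. Neither our sample size nor our number of calls to $L$ depends on $|\mathcal Z|$.

### 4.2 Necessity of Robustness

One might hope to combine the generality of Thm. 4.1 with the sample size of Thm. 3.1. This is impossible.

**Proposition 4.2 (Certification by Exclusion).** *For every sufficiently large prime $r$, there is a finite family of models with a common marginal $\mu$ such that:*

*(a) a valid bound with $N=O(\log^8r)$ certifies $2\log r+0.8$ nats on every member;*

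*(b) for a uniformly random member, every $q$ trained on a total of $n\le r/10-1$ samples satisfies $\mathbb E\,\mathrm{BA}_P(q)\le2\log r+0.1$.*

See App. F for the proof. Here $x$ reports certain rare events about $z$. The bound checks that they are reported as often as $\mu$ allows, and concludes that unreported events did not occur. It never learns which events these are.

## 5 Importance Sampling Is Incomplete for a Known Joint

We now allow a bound to call the model, either by sampling from $p(\cdot|z)$ or by evaluating $p(x|z)$ at points of its choice. Validity is required for every likelihood with the given prior.

Following Brekelmans et al., an *extended state space bound* is specified by a proposal and a target over a variable $z_{\rm ext}$. Its value is
$$I(P)-\mathbb E_{P_x}D_{\rm KL}\big[p_{\rm tgt}(z_{\rm ext}|x)\,\|\,q_{\rm prop}(z_{\rm ext}|x)\big].\tag{4}$$
We say that it has *cost $K$* if two conditions hold.

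- Drawing once from the proposal, including any training, takes at most $K$ model calls.
- The variable $z_{\rm ext}$ contains a list of at most $K$ latent points, and under the target one of them is an exact posterior sample.

This covers BA with a proposal that can be sampled, IWAE, GIWAE, AIS, the Independent and Coupled Reverse Multi-Sample AIS bounds, and Eq. (1). Paths and kernels are arbitrary, and computation between calls is free.

Let $r$ be prime, and let $z=(a,u,b)$ be uniform on $\mathbb Z_r^3$. For a permutation $\sigma$ of $\mathbb Z_r$, consider the model
$$x=f_\sigma(a,u,b)=\begin{cases}\sigma(a),&a\ne0,\\ \sigma(\sigma^{-1}(u)+b),&a=0.\end{cases}$$
The rare branch $a=0$ predicts how an observation changes when its latent variable is shifted by $b$. Our bound checks this prediction against the simulator.

**Theorem 5.1 (Certification without Inference).**

*(a) For $840/r\le\varepsilon\le1/4$, there is a bound making $4\lceil20/\varepsilon\rceil$ simulator calls that is valid for every likelihood from $\mathbb Z_r^3$ to $\mathbb Z_r$. On every $f_\sigma$, it outputs $(1-\varepsilon)\log r-\log2$ with probability at least $0.9$.*

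*(b) For uniformly random $\sigma$, every extended state space bound of cost $K$ has expected value at most $2\log K+4$.*

See App. G for the proof. Since $I(P)\le\log r$, the choice $\varepsilon=1/\log r$ determines the MI within two nats using $O(\log r)$ calls. Importance sampling needs cost $\Omega(\sqrt r)$ to reach the same value.

**Relationship with Property Testing.** The test is in the spirit of homomorphism testing (Blum et al., 1993): an equivariant map on a group of prime order is either constant or injective. We prove an approximate version for stochastic simulators. Part (b) adapts the generic discrete logarithm lower bound of Shoup (1997).

## 6 Conclusion

With a known marginal and independent samples, every valid lower bound on MI is matched by a variational bound, and we have determined the worst-case cost of the conversion. With access to the model itself, certification can be exponentially cheaper than posterior sampling.

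Thm. 3.1 assumes exact sampling from energy-based models, which can be computationally hard. Our separations use algebraic models built for the purpose. Whether approximate symmetries give useful MI bounds for trained generative models remains open.

# Appendix

## A Proofs for Reverse Annealing (Prop. 2.1 and Cor. 3.2)

*Proof of Prop. 2.1.* For each $x$, the measure $\mu(z)\,\mathbb E[W|x,z]$ has mass at most one. Complete it to a distribution $q(z|x)$ by adding a multiple of $\mu$. Jensen's inequality gives $\mathbb E_Q\log W\le\mathrm{BA}_Q(q)$.

For Eq. (1), fix $x$ and let $z_M\sim\mu$. Weighting by $e^{(1-1/M)T(x,z_M)}$ gives the measure $\mu e^{(M-1)T/M}$, which the next transition preserves. Weighting by $e^{-T(x,z_{M-1})/M}$ then gives $\mu e^{(M-2)T/M}$. Continuing to $z_1$ leaves $\mu$, so $\mathbb EW=1$. ∎

*Proof of Cor. 3.2.* The critic takes values in $[0,R]$. Let $\psi(\beta)=\mathbb E_{P_x}\log Z_{\beta T}(x)$. Then $\psi(0)=0$, and $\psi'(\beta)=\mathbb E_{P_x\pi_{\beta T}}T$ is nonnegative and nondecreasing. Perfect transitions give $z_m\sim\pi_{mT/M}$ for $m<M$. Hence
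$$\mathbb E\frac1M\sum_{m=1}^MT(x,z_m)\le\frac1M\sum_{m=1}^{M-1}\psi'(m/M)+\frac RM\le\psi(1)+\varepsilon.$$
It follows that $\mathbb E_P\log W\ge\mathrm{IBAL}_P(T)-\varepsilon$. Since $|\log W|\le R$, Hoeffding's inequality and Prop. 2.1 show that the empirical mean minus $\varepsilon/2$ is the required bound. ∎

## B Proof of the Gain of a Hybrid Critic (Lemma 2.2)

Let $\xi_i=(w_i,\tilde y_i^{(1)},\dots,\tilde y_i^{(N)})$. For $0\le i\le N$, define
$$H_i=\log\Big(1+\frac1N\sum_k\varphi\big(y_{1:i},\tilde y^{(k)}_{i+1:N};\omega_k\big)\Big)\in[0,\log2].$$
Let $A_i$ be the expectation of $H_i$ over $y_i$ alone, and $B_i$ the expectation of $H_{i-1}$ over $\xi_i$ alone. Since $H_i=\log m_i(y_i)$, we have $A_i=\mathbb E_P\log m_i$.

**Telescoping.** Condition on everything except $\tilde y_i^{(1:N)}$. Then $e^{H_{i-1}}$ has mean $\mathbb E_{Q_{w_i}}m_i$ and variance at most $1/(4N)$. The second derivative of $\log$ is at least $-1$ on $[1,2]$, so
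$$B_i\ge\mathbb E_w\log\mathbb E_{Q_w}m_i-\frac1{8N}.$$
Hölder's inequality gives $\log\mathbb E_{Q_w}e^h\le\frac1N\sum_i\log\mathbb E_{Q_w}m_i$. Therefore
$$Ng\ge\sum_i(A_i-B_i)-\frac18=H_N-H_0-\frac18+U+V,$$
where $U=\sum_i(A_i-H_i)$ and $V=\sum_i(H_{i-1}-B_i)$.

**Mean.** Since $\log(1+s)\ge s\log2$ on $[0,1]$, we have $\mathbb EH_N\ge0.9\log2$. Each negative batch has law $Q^N$, so Jensen's inequality gives $\mathbb EH_0\le\log1.4$. Writing $C=H_N-H_0-\mathbb E(H_N-H_0)$, we obtain
$$Ng\ge0.16+U+V+C.$$

**Fluctuations.** Given all the $\xi_i$ and the seeds, $U$ is a sum of martingale differences in the order $y_1,\dots,y_N$. Given all the $y_i$ and the seeds, $V$ is a sum of martingale differences in the order $\xi_N,\dots,\xi_1$. Each difference has conditional range at most $\log2$, and $C$ has range at most $2\log2$. Hoeffding's lemma and Hölder's inequality with three equal exponents give
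$$\mathbb Ee^{-\lambda(U+V+C)}\le\exp\Big(\tfrac38\lambda^2(2N+4)\log^22\Big)\le e^{1.1N\lambda^2}.$$
With $\lambda=1/(16N)$, this yields $\mathbb Ee^{-g/16}\le\exp\frac{1.1-2.56}{256N}\le e^{-1/(256N)}$. ∎

**Repeated Rounds.** Suppose that the construction is repeated $R=R(\Gamma)$ times with fresh samples and adaptively chosen models. Let $\mathcal E_t$ be an event, determined before the draws for $h_t$, on which the hypothesis of the lemma holds. Successive conditioning gives $\mathbb E\prod_t\mathbf 1_{\mathcal E_t}e^{-g_t/16}\le e^{-R/(256N)}$. By Markov's inequality,
$$\Pr\Big[\text{all }\mathcal E_t\text{ hold and }\sum_tg_t<\Gamma\Big]\le e^{\Gamma/16-R/(256N)}\le\frac\alpha2.\tag{5}$$

## C Proof of Completeness of the IBAL (Thm. 3.1)

**Choice of Temperature.** In round $t$, let $Q_\beta=P_x\pi_{\beta G_{t-1}}$, and let $a(\beta)$ be the probability that a batch from $Q_\beta$ is accepted. There are at most $11NR$ grid points. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha/2$ we have $|\hat a(\beta)-a(\beta)|<0.1$ at all grid points in all rounds. Let $\mathcal E_t$ be the event that this holds through round $t$, and work on $\mathcal E_t$.

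Since $D(Q_0)=0$, robustness gives $a(0)\le0.1$. So some grid point qualifies, and $a(\beta_t)\le0.4$. Lemma 2.2 therefore applies in round $t$.

Since $0\le G_{t-1}\le R$, the density of $Q_{\beta'}^N$ with respect to $Q_\beta^N$ is at least $e^{-NR|\beta-\beta'|}$. Thus $a$ changes by at most $0.1$ between adjacent grid points. If $\beta_t<\beta_{t-1}$, the grid point above $\beta_t$ has $\hat a>0.3$, so $a(\beta_t)>0.1$. Robustness then gives
$$\beta_t<\beta_{t-1}\ \Longrightarrow\ D(Q_{\beta_t})>\ell.\tag{6}$$
In particular, $\beta_t$ is never zero.

**Potential.** By the Gibbs variational principle,
$$F(G,\beta):=\frac{\ell+\mathbb E_{P_x}\log Z_{\beta G}(x)}\beta=\max_{Q:\,Q_x=P_x}\Big\{\mathbb E_QG-\frac{D(Q)-\ell}\beta\Big\},$$
with maximizer $P_x\pi_{\beta G}$.

Tempering does not increase $F$. Indeed, if $\beta_t<\beta_{t-1}$, then substituting $Q=Q_{\beta_t}$ and using Eq. (6),
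$$F(G_{t-1},\beta_{t-1})\ge\mathbb E_QG_{t-1}-\frac{D(Q)-\ell}{\beta_{t-1}}\ge\mathbb E_QG_{t-1}-\frac{D(Q)-\ell}{\beta_t}=F(G_{t-1},\beta_t).$$

For the update, write $\pi=\pi_{\beta_tG_{t-1}}(\cdot|x)$. Since $\beta_t\le1$, Jensen's inequality gives
$$F(G_t,\beta_t)-F(G_{t-1},\beta_t)=\frac1{\beta_t}\mathbb E_{P_x}\log\mathbb E_\pi e^{\beta_th_t}\le\mathbb E_{P_x}\log\mathbb E_\pi e^{h_t}=\mathbb E_Ph_t-g_t.$$

**Conclusion of Proof.** Summing from $F(0,1)=\ell$ gives $F(G_R,\beta_R)\le\ell+\mathbb E_PG_R-\sum_tg_t$. Hence
$$\mathrm{IBAL}_P(\beta_RG_R)=\ell+\beta_R\big(\mathbb E_PG_R-F(G_R,\beta_R)\big)\ge\ell+\beta_R\Big(\sum_tg_t-\ell\Big).$$
By Eq. (5), with probability at least $1-\alpha$ the event $\mathcal E_R$ holds and $\sum_tg_t\ge\ell$. The resource counts follow from the description of the procedure. ∎

## D Proof of Optimality of the Sample Size (Thm. 3.3)

**The Bound.** For a sample with $x=(j,x')$, let $v=x'+z$, and call $j$ its class. On $\mathbb F_2^{2d}$, define
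$$[(a,s),(a',s')]=a\cdot s'+a'\cdot s.$$
Output $\ell_\varepsilon$ if $[v,v']=0$ for every two samples in the same class, and output zero otherwise. Our models always pass, because the $S_j$ are symmetric.

**Robustness.** Let $Q$ be arbitrary, and let $\rho_j$ be the law of $v$ given $j$. Then
$$D(Q)=2d\log2-H(v|x)\ge2d\log2-\mathbb E_jH(\rho_j).$$
Call $v$ *light* for $j$ if $\rho_j(v)\le\varepsilon2^{-d-1}$, and let $m_j$ be the total mass of the light vectors. At most $2^{d+1}/\varepsilon$ vectors are not light. Conditioning on lightness gives
$$H(\rho_j)\le\big((1+m_j)d+2\big)\log2+\log(1/\varepsilon).$$
Suppose that $D(Q)<\ell_\varepsilon$. Then $\mathbb E_jm_j>2\varepsilon$, so the classes with $m_j\ge\varepsilon$ have total probability at least $\varepsilon$. Call these classes *diffuse*.

The matrix $\mathsf H=((-1)^{[v,v']})$ is a Hadamard matrix with operator norm $2^d$. Let $j$ be diffuse, and let $\rho$ be the restriction of $\rho_j$ to its light vectors. Then
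$$\rho^\top\mathsf H\rho\le2^d\|\rho\|_2^2\le\varepsilon m_j/2\le m_j^2/2.$$
Two independent draws from $\rho_j$ therefore violate the test with probability at least $(m_j^2-\rho^\top\mathsf H\rho)/2\ge\varepsilon^2/4$.

By the birthday bound, a group of $O(\sqrt J/\varepsilon)$ samples contains two in the same diffuse class with probability at least $1/2$. Selecting such a pair using only the classes, we see that the group contains a violation with probability at least $\varepsilon^2/8$. With $\lceil20/\varepsilon^2\rceil$ groups, the test passes with probability at most $e^{-2.5}<0.1$.

**Limit on Learning.** Unlabeled samples are independent of the matrices and can be ignored. Let $\mathcal D$ be the labeled data, and let $(x,z)$ be a fresh sample. Its component $x'$ is independent of $(j,v,\mathcal D)$. Since cross-entropy is at least entropy,
$$\mathbb E\,\mathrm{BA}_P(q)\le2d\log2-H(z|x,\mathcal D)=2d\log2-H(v|j,\mathcal D).$$
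The data reveal $S_j$ exactly on the span $U$ of the vectors $a$ seen in class $j$. Its dimension $k$ satisfies $\mathbb Ek\le n/J$.

For $a\notin U$, extend a basis of $U$ by $a$ and then to a full basis. In this basis, $d-k$ entries in the row of $a$ remain independent and uniform. So the conditional entropy of $v=(a,S_ja)$ is
$$\big(d+(1-2^{k-d})(d-k)\big)\log2\ge(2d-k-1)\log2.$$
This proves $\mathbb E\,\mathrm{BA}_P(q)\le(n/J+1)\log2$. Now apply this inequality to $(q+\mu)/2$, whose BA value is at least $\max\{\mathrm{BA}_P(q),0\}-\log2$. ∎

## E Proof of Completeness of the BA Bound (Thm. 4.1)

The set $\mathcal K$ is compact and convex, because MI is convex in the channel for a fixed input distribution. Each $Q_{t+1}$ has full support. Otherwise the objective in Eq. (3) would have derivative $-\infty$ in the direction of $Q_1\in\mathcal K$.

Write $q_t=Q_t(z|x)$ and $\bar h_t=h_t-\log\mathbb E_{Q_t}e^{h_t}$. Slater's condition holds, since $I(Q_1)=0<\ell$. The optimality conditions give $\lambda_t\ge0$ and a function $c_t$ with
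$$\log\frac{Q_{t+1}(x,z)}{Q_t(x,z)}-\bar h_t(x,z)+\lambda_t\Big(\log\frac{q_{t+1}(z|x)}{\mu(z)}-\ell\Big)=c_t(z)$$
and $\lambda_t(I(Q_{t+1})-\ell)=0$.

Averaging under $Q_{t+1}$ shows that $\mathbb E_\mu c_t$ equals the minimum in Eq. (3), which is nonnegative. Averaging under any $P'$ with $P'_z=\mu$ therefore gives
$$\mathbb E_{P'}\log\frac{Q_{t+1}}{Q_t}+\lambda_t\big(\mathrm{BA}_{P'}(q_{t+1})-\ell\big)\ge\mathbb E_{P'}\bar h_t.$$
Sum over $t\le R$. The first terms telescope to
$$\mathbb E_{P'}\log\frac{Q_{R+1}}{\nu\otimes\mu}\le\mathrm{BA}_{P'}(q_{R+1})+D_{\rm KL}[P'_x\|\nu].$$
Define
$$\Lambda=1+\sum_t\lambda_t,\qquad\bar q=\frac1\Lambda\Big(q_{R+1}+\sum_t\lambda_tq_{t+1}\Big),\qquad G=\sum_t\bar h_t.$$
By concavity of the logarithm,
$$\mathrm{BA}_{P'}(\bar q)\ge\ell+\frac{\mathbb E_{P'}G-\ell-D_{\rm KL}[P'_x\|\nu]}\Lambda.\tag{7}$$

Every $Q_t$ lies in $\mathcal K$, so by validity its batches are accepted with probability at most $0.1$. Also $\mathbb E_PG=\sum_tg_t$. Eq. (5) gives $\mathbb E_PG\ge\Gamma$ with probability at least $1-\alpha$, and Eq. (7) with $P'=P$ proves (a).

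For (b), set $T^\dagger=\ell+(G-\ell-\log|\mathcal X|)/\Lambda$. Both claims follow, since $D_{\rm KL}[P'_x\|\nu]\le\log|\mathcal X|$ for uniform $\nu$. ∎

## F Proof of Certification by Exclusion (Prop. 4.2)

The construction checks polynomials at random points, as in verifiable secret sharing (Rabin & Ben-Or, 1989).

**The Models.** Let $\mathcal G$ be the set of polynomials over $\mathbb F_r$ of degree less than $r/2$. Under $\mu$, $z=(a,w)$ consists of a uniform $a\in\mathbb F_r$ and independent bits $w_{j,g}\sim\mathrm{Bernoulli}(1/r)$ for $j\in[r]$ and $g\in\mathcal G$. An observation is a triple $x=(\hat a,s,O)$ with $\hat a\in\mathbb F_r$, $s\in\mathbb F_r^r$ and $O\subseteq[r]\times\mathcal G$.

The model indexed by $(g_1,\dots,g_r)\in\mathcal G^r$ sets
$$\hat a=a,\qquad s_j=g_j(a),\qquad O=\{(j,g_j):w_{j,g_j}=1\}.$$
Its MI is the entropy of $(a,O)$, namely
$$I_r=2\log r+(r-1)\log\tfrac r{r-1}\ge2\log r+1-1/r.$$

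**The Bound.** Let $\eta=1/m$ for an integer $m\ge3$, and let $\tau=\mathbb E\min\{\mathrm{Bin}(r,1/r),m\}$. Draw $2m^4$ pairs of samples, and use primes for the second sample in a pair. Output $I_r-0.1$ if both checks below pass, and zero otherwise.

1. In every pair, $\hat a=a$, and each $(j,g)\in O$ satisfies $w_{j,g}=1$ and $g(a')=s'_j$.
2. The empirical mean of $\min\{|O|,m\}$ over the pairs is at least $\tau-\eta$.

By Hoeffding's inequality, each model in the family passes with probability at least $1-e^{-4}$.

**Validity.** Let $Q_z=\mu$, and suppose that $Q$ passes with probability greater than $0.1$. Let $\gamma_j\in\mathcal G$ maximize $\Pr[g(a')=s'_j]$. Distinct members of $\mathcal G$ agree at fewer than half of the points. Hence every $g\ne\gamma_j$ has $\Pr[g(a')=s'_j]\le3/4$.

Set $O^*=\{(j,\gamma_j):w_{j,\gamma_j}=1\}$, and call a sample *clean* if $\hat a=a$ and $O\subseteq O^*$. A sample that is not clean fails the first check with probability at least $1/4$. Our assumption on $Q$ therefore implies
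$$\Pr[\text{not clean}]\le\eta^2,\qquad\mathbb E\min\{|O|,m\}\ge\tau-2\eta.$$

Since $Q_z=\mu$, we have $|O^*|\sim\mathrm{Bin}(r,1/r)$. So $Y=\min\{|O^*|,m\}-\min\{|O|,m\}$ has mean at most $2\eta$. It is always at least $-m$, and it is nonnegative on clean samples. It is at least one on clean samples with $O\ne O^*$ and $|O^*|\le m$, so these have probability at most $3\eta$. Also $\Pr[|O^*|>m]\le\eta$. Thus the event $E=\{(\hat a,O)\ne(a,O^*)\}$ has probability at most $5\eta$.

The variable $u=(a,O^*)$ is a function of $z$ with entropy $I_r$. Its mass function satisfies $-\log p(u)\le(1+|O^*|)\log r+2$. Writing $h_2$ for binary entropy and applying Cauchy–Schwarz,
$$H(u|x)\le h_2(\Pr[E])+\mathbb E[-\mathbf 1_E\log p(u)]=O(\sqrt\eta\log r).$$
For $m$ a sufficiently large multiple of $\log^2r$, this is at most $0.1$, so $I(Q)\ge I_r-0.1$. This proves (a).

**Limit on Learning.** Let the $g_j$ be independent and uniform. We may assume that all $n$ training samples $\mathcal D$ are labeled. The expected BA value is at most the expected KL divergence from the law of $z$ given $(x,\mathcal D)$ to $\mu$. That law factorizes over $a$ and the blocks $w_j$, and $a$ contributes $\log r$.

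With probability $1/r$, the index $j$ appears in $O$, and its block contributes $\log r$. Otherwise, let $\kappa_j$ be the law of $g_j$ given $\mathcal D$ and $(a,g_j(a))$. The block is then distributed as the prior conditioned on $w_{j,g}=0$, mixed over $g\sim\kappa_j$. Its KL divergence is at most its $\chi^2$ divergence, which is $\sum_g\kappa_j(g)^2/(r-1)$.

Now $\mathbb E\sum_g\kappa_j(g)^2$ is the probability that a draw from $\kappa_j$ equals $g_j$. The index $j$ appears in a training observation with probability at most $n/r$. If all such appearances are deleted, the remaining information depends on $g_j$ only through $n+1$ evaluations, which leave at least $r$ equally likely candidates. So $\mathbb E\sum_g\kappa_j(g)^2\le(n+1)/r$. Summing over the blocks gives
$$\mathbb E\,\mathrm{BA}_P(q)\le2\log r+(n+1)/r.\qquad∎$$

## G Proof of Certification without Inference (Thm. 5.1)

### G.1 The Equivariance Bound

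For an arbitrary likelihood, let $W_a$ be the law of $x$ given the first latent coordinate $a$, and let $A_{u,b}=p(\cdot|0,u,b)$. One trial draws $a,b,c$ independently and uniformly, and then makes four calls:
$$x\sim W_a,\qquad\hat x\sim A_{x,b},\qquad x'\sim W_{a+b},\qquad x''\sim W_c.$$
It passes if $\hat x=x'\ne x''$. Output $(1-\varepsilon)\log r-\log2$ if $\lceil20/\varepsilon\rceil$ trials all pass, and zero otherwise.

On $f_\sigma$, a trial passes unless one of $a$, $a+b$, $c$ and $c-a-b$ is zero. The total failure probability is at most $84/(\varepsilon r)\le0.1$.

For validity, let $\eta$ be the probability that one trial fails. If $\eta\ge\varepsilon/8$, all trials pass with probability at most $e^{-2.5}<0.1$. So assume that $\eta<\varepsilon/8\le1/32$.

Call $(a,x)$ *good* if $\mathbb E_b\mathrm{TV}(A_{x,b},W_{a+b})\le1/8$. We have $\mathbb E\,\mathrm{TV}(A_{x,b},W_{a+b})\le\Pr[\hat x\ne x']\le\eta$. By Markov's inequality, a pair from the model is bad with probability at most $8\eta<1/4$.

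Define $\|t\|=\mathbb E_a\mathrm{TV}(W_a,W_{a+t})$, which is subadditive, and let $S=\{t:\|t\|\le1/4\}$. The triangle inequality gives
$$(a,x)\text{ and }(a+t,x)\text{ are both good}\ \Longrightarrow\ t\in S.\tag{8}$$

Suppose that $\|t\|\le1/2$. Draw $a$ uniformly, and maximally couple $x\sim W_a$ with $\tilde x\sim W_{a+t}$. They agree with probability at least $1/2$, and each of $(a,x)$ and $(a+t,\tilde x)$ is bad with probability less than $1/4$. Some outcome therefore satisfies the premise of Eq. (8), so $t\in S$. By subadditivity, $S$ is closed under addition. As $r$ is prime, $S$ is either $\{0\}$ or $\mathbb Z_r$.

Given $(a,b,c)$, the variable $\hat x$ is independent of $x'$ and $x''$. If $S=\mathbb Z_r$, we would have
$$1-2\eta\le\Pr[\hat x=x']-\Pr[\hat x=x'']\le\mathbb E\,\mathrm{TV}(W_{a+b},W_c)\le1/4,$$
a contradiction. So $S=\{0\}$, and by Eq. (8) each $x$ belongs to at most one good pair. Thus $a$ can be recovered from $x$ with error probability at most $8\eta<\varepsilon$. Fano's inequality gives
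$$I(x;z)\ge I(x;a)\ge(1-\varepsilon)\log r-\log2.\qquad∎$$

### G.2 Limit on Extended State Space Bounds

We may assume that $12K^2\le r$, since otherwise $I(P)\le\log r$ suffices. Every model call can be answered with one evaluation of $f_\sigma$.

**Claim.** Let $\sigma$ and $a^*$ be independent and uniform. An algorithm given $\sigma(a^*)$ and $K$ evaluations of $f_\sigma$ outputs a list of $K$ values containing $a^*$ with probability at most $6K^2/r$.

*Proof.* Fix the coins of the algorithm. We simulate the model with a table that pairs labels in $\mathbb Z_r$ with formal expressions $X_j+c$, where $X_0=0$. *Looking up* an expression returns its label, after assigning a uniform unused label if it has none.

- The input is the label of $X_1$.
- For a query $(a,u,b)$ with $a\ne0$, look up $X_0+a$.
- For a query $(0,u,b)$, first pair $u$ with a new variable if $u$ is unused. Then look up its expression plus $b$.
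- At the end, look up $X_0+c$ for every listed value $c$.

The table has $m\le3K+1$ entries. Now draw $X_1,X_2,\dots$ independently and uniformly. Two distinct expressions take the same value with probability at most $1/r$. So a collision occurs with probability at most $\binom{3K+1}2/r\le6K^2/r$.

To an outcome without collisions, associate the real event that $a^*=X_1$ and that $\sigma$ sends the value of each expression to its label. This event has probability $r^{-1}\prod_{i=1}^m(r-i+1)^{-1}$. The simulated outcome has at most this probability. Indeed, $X_1$ contributes $1/r$, and entry $i$ contributes either $1/(r-i+1)$ for a drawn label or $1/r$ for a new variable.

On the real event, the algorithm sees the same answers and its list misses $a^*$. Different outcomes give disjoint real events, because $(\sigma,a^*)$ determines the answers and the values of the variables. So the real algorithm fails with probability at least $1-6K^2/r$. ∎

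**Conclusion of Proof.** For $x$ drawn from the model, set $a^*=\sigma^{-1}(x)$. This variable is independent of $\sigma$, and each of its values has probability at most $2/r$. Let $E$ be the event that a listed latent point has first coordinate $a^*$.

Under the proposal, the claim gives $\Pr[E]\le12K^2/r$. Under the target, $\Pr[E]\ge1-1/r$, since the posterior sample has first coordinate $a^*$ unless that coordinate is zero. The two experiments have the same law for $\sigma$, the training data and $x$. By data processing to the indicator of $E$,
$$\mathbb E\,D_{\rm KL}[p_{\rm tgt}\|q_{\rm prop}]\ge\Big(1-\frac1r\Big)\log\frac r{12K^2}-\log2.$$
Substituting in Eq. (4) and using $I(P)\le\log r$, the expected value of the bound is at most
$$\log(24K^2)+\frac{\log r}r\le2\log K+4.\qquad∎$$
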